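# The Width of the Primal Track at the Global Minimizer of a Randomly Perturbed Nonconvex Penalty Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euclidean exact penalty function $f_0(x)-c^\top x+|\varphi(x)+b|$, where $f_0$ and $\varphi:\mathbb R^n\to\mathbb R^m$ are $C^2$ with normalized derivative bounds and $(c,b)$ is Gaussian noise of standard deviation $\sigma\le1$. No convexity or constraint qualification is assumed. For data with Lipschitz Hessians, the following holds with probability at least $1-\delta$. The global minimizer over a fixed ball is unique and, if it lies in the concentric ball of half the radius, it is either far from every kink or has a strongly transversal primal-dual gradient structure. In the latter case, proximal points of nearby points lie on the primal track. All margins and radii involved are inverse polynomial in $n$, $m$, $1/\sigma$, $1/\delta$ and, for proximal points, the proximal parameter. Examples show that the margins can be exponentially small at other local minimizers, and at the global one if the Hessians are only continuous and bounded.

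*AMS Subject Classification.* Primary: 90C31, 49J52; Secondary: 90C26, 65K10

KEY WORDS: $\mathcal{VU}$-decomposition, proximal point, exact penalty, smoothed analysis.

## 1 Introduction

Fast local methods for a nonsmooth function rely on a smooth manifold through the minimizer along which Newton steps make sense. Mifflin and Sagastizábal [13] construct such a manifold, the *primal track*, for nonconvex functions with primal-dual gradient (`pdg`) structure. They show that it contains the proximal points of all points close enough to the minimizer. Besides regularity of the function, this requires strong transversality and a zero subgradient in the relative interior of the subdifferential. Related theory appears in [9], [10], [11], and related local methods in [2], [8], [14].

The qualitative theory leaves open how close is close enough. For $0<\rho\le1$, let
$$f(u,v):=\rho u+|u^2+v^2-\rho^2|.$$
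The hypotheses of [13, Thm. 5.3] hold at the minimizer $(-\rho,0)$, and the data are bounded independently of $\rho$. Yet the primal track is an arc of a circle of radius $\rho$. For proximal parameter $\mu$, no point of norm greater than $\rho+3\rho/\mu$ has its proximal point on that circle. When $\rho$ is tiny, the smooth structure is found only after the problem has essentially been solved.

The usual justification for the hypotheses is that they are generic. Spingarn and Rockafellar [20] prove the corresponding statement for almost all linear perturbations of a sufficiently smooth nonlinear program. Drusvyatskiy, Ioffe and Lewis [6] prove it for semialgebraic composite functions. These results rest on Sard-type theorems and give no margins, and the quantitative Sard theorem [22] has constants that grow at least exponentially with the dimension. Such a loss is unavoidable in any statement about all local minimizers; see Example 6.1.

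Polynomial margins after random perturbation are known in other settings, such as linear programs [19] and matrix games [1]; see also [4] on smoothed complexity in continuous optimization. Closest in spirit to our question are the isolation lemma [15] and the winner and loser gaps of Beier and Vöcking [3]. They show that the best of exponentially many solutions is well separated, but their proofs depend on integrality. In a continuous problem, competing solutions can be arbitrarily close and can merge.

This paper proves a continuous result of that kind for
$$f(x)=f_{c,b}(x):=f_0(x)-c^\top x+|\varphi(x)+b|,\tag{1}$$
the Euclidean exact penalty function for any number $m$ of nonlinear equality constraints in $n$ variables. Suppose the data are normalized on the ball of radius 2 and have 1-Lipschitz Hessians. Let $(c,b)$ be Gaussian with standard deviation $\sigma\le1$, and let $\kappa$ be a small constant times $\delta\sigma/(n+m)$. Theorems 4.2 and 5.1 give the following with probability at least $1-\delta$. If the global minimizer over that ball lies in the unit ball, then either

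- it is at distance at least $\kappa^{34}$ from every kink; or
- strong transversality holds with constant $\kappa^{17}$, and every point within $\kappa^{18}/(\mu+16)$ of it has its proximal points on the primal track.

In both cases the $\mathcal U$-Hessian is at least $2\kappa I$. For general $C^2$ data, the bounds are polynomial in the length scale on which the Hessians are nearly constant. We know of no earlier polynomial bound for the linear independence constant at the global minimizer of such a problem.

The difficulty is that the optimal value is neither convex nor concave in $b$. It has concave kinks, which may be very close together when the constraints have folds. Our approach has two parts. First, after a random linear tilt, the growth of $f$ at its minimizer dominates that of *any* prescribed convex function with small gradient. This is a variant of the sliding argument behind the Alexandrov–Bakelman–Pucci estimate [5, Lemma A.3], [18]. Second, we prescribe a convexified multiple of the *nuclear norm of the constraint Jacobian*. The nuclear norm has a kink wherever rank is lost, and this keeps the minimizer away from all folds at once. The optimal value then has a quadratic support in $b$ with a polynomial constant, and a change of variables completes the proof.

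Section 2 gives the assumptions and the `pdg` structure of (1). Section 3 uses the randomness in $c$, and Section 4 uses the randomness in $b$ to prove the main theorem. Proximal points and Newton steps are treated in Section 5. Section 6 contains two examples showing what cannot be improved.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a linear or bilinear map, and $\|\cdot\|_*$ for the sum of singular values. For an $m\times n$ matrix, $\|M\|_*=\max_{\|W\|\le1}\langle W,M\rangle\le n\|M\|$. The Jacobian of $\varphi$ is $J\varphi$, and its second derivative is the bilinear map $\varphi''$.

## 2 Function structure and perturbations

### 2.1 *Assumptions*

Let $B:=\{x\in\mathbb R^n:|x|\le2\}$. The function $f_0$ and the $\mathbb R^m$-valued map $\varphi$ are $C^2$ near $B$ and satisfy
$$\|\nabla^2f_0\|\le1,\qquad\|J\varphi\|\le1,\qquad\|\varphi''\|\le1\qquad\text{on }B.\tag{2}$$
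The entries of $c$ and $b$ are independent $N(0,\sigma^2)$ variables. For $\sigma,\delta\in(0,1]$, set
$$\kappa:=\frac{\delta\sigma}{C_0(n+m)},$$
where $C_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute and independent of $C_0$. We use freely that $\kappa\le\sigma$ and $(n+m)\kappa\le1/C_0$.

Fix $\zeta\in(0,\kappa^4]$ such that, for $x,x'\in B$ with $|x-x'|\le\zeta$,
$$\|\nabla^2f_0(x)-\nabla^2f_0(x')\|\le\kappa^4,\qquad\|\varphi''(x)-\varphi''(x')\|\le\kappa^4.\tag{3}$$
Such a $\zeta$ exists by uniform continuity. Our estimates are expressed through the width
$$\omega:=\kappa^{13}\zeta .$$
If the second derivatives are 1-Lipschitz, we may take $\zeta=\kappa^4$, so that $\omega=\kappa^{17}$.

Other balls, derivative bounds and penalty parameters reduce to (2) by scaling, at polynomial cost. If scaling leaves $c$ and $b$ with different variances, the surplus noise can be absorbed into $f_0$ or $\varphi$ without affecting (2) or (3).

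### 2.2 *The associated space decomposition*

Let $\bar x$ be an interior minimizer of $f$ on $B$, and put $\bar z:=\varphi(\bar x)+b$ and $J:=J\varphi(\bar x)$. By the chain rule there is a multiplier $\alpha$ with
$$\nabla f_0(\bar x)+J^\top\alpha=c,\qquad|\alpha|\le1,\qquad\alpha^\top\bar z=|\bar z|.\tag{4}$$
Define
$$H:=\nabla^2f_0(\bar x)+\sum_{\ell=1}^m\alpha_\ell\nabla^2\varphi_\ell(\bar x),\qquad\nu(x):=\min_{|\lambda|=1}|J\varphi(x)^\top\lambda|.$$

If $\bar z\ne0$, then $f$ is $C^2$ near $\bar x$, so $\mathcal V=\{0\}$ and $\mathcal U=\mathbb R^n$.

If $\bar z=0$, then $f$ has `pdg` structure [13, Sec. 2.1] relative to $\mathcal M:=\{x:\varphi(x)+b=0\}$. The primal functions are $f_0(x)-c^\top x$ and $\varphi_\ell+b_\ell$, and the multiplier set is $\{1\}\times\{|\alpha|\le1\}$. Here $\mathcal V=\operatorname{range}J^\top$ and $\mathcal U=\ker J$. Strong transversality means $\nu(\bar x)>0$. When it holds, $\alpha$ is unique, $0\in\operatorname{ri}\partial f(\bar x)$ means $|\alpha|<1$, and the primal track $\chi(u)$ parametrizes $\mathcal M$ near $\bar x$. With $\bar U$ an orthonormal basis matrix for $\mathcal U$, [13, Thm. 4.1] gives
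$$f(\chi(u))=f(\bar x)+\tfrac12u^\top\bar U^\top H\bar Uu+o(|u|^2).\tag{5}$$

In either case, for $\bar x+d\in B$ and $z\in\mathbb R^m$, set
$$z(d):=\varphi(\bar x+d)+b,\qquad D(z):=|z|-\alpha^\top z,$$
$$L(d):=f_0(\bar x+d)-f_0(\bar x)-c^\top d+\alpha^\top(z(d)-\bar z).$$
Then
$$f(\bar x+d)-f(\bar x)=L(d)+D(z(d)).\tag{6}$$
The function $D$ is nonnegative and 2-Lipschitz, and $D(\bar z)=0$. By (2)–(4),
$$|L(d)|\le|d|^2,\qquad\text{and}\qquad\big|L(d)-\tfrac12d^\top Hd\big|\le\kappa^4|d|^2\ \text{ if }|d|\le\zeta.\tag{7}$$

## 3 Primal results

We begin with the effect of a random tilt on an arbitrary continuous function.

**Lemma 3.1.** *Let $h$ be continuous on $B$. Let $\Psi$ be $C^2$ near $B$, with $\nabla^2\Psi\succ0$ and $|\nabla\Psi|\le\ell$ on $B$. With probability at least $1-\ell\sqrt n/\sigma-\ell^2/(2\sigma^2)$, there is $\bar x\in B$ such that, for all $x\in B$,*
$$h(x)-h(\bar x)-c^\top(x-\bar x)\ \ge\ \Psi(x)-\Psi(\bar x)-\nabla\Psi(\bar x)^\top(x-\bar x).\tag{8}$$

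*Proof.* The function $\psi(y):=\max_{x\in B}\{y^\top x-h(x)+\Psi(x)\}$ is finite and convex, and each maximizer is a subgradient of $\psi$ at $y$. By Alexandrov's theorem [17, Thm. 13.51], there is a set $E$ of full measure at whose points $\nabla\psi$ exists and is differentiable relative to its domain, with symmetric positive semidefinite derivative. For $y\in E$ the maximizer is $x(y):=\nabla\psi(y)$. Define
$$T(y):=y+\nabla\Psi(x(y)).$$

The maximizing property of $x(y)$ is exactly (8) with $c=T(y)$ and $\bar x=x(y)$. Since $\Psi$ is strictly convex, $x(y)$ is the only minimizer of $h(x)-T(y)^\top x$ on $B$. Thus $T(y)$ determines $x(y)$, and hence $y$, so $T$ is injective on $E$. Its Jacobian determinant is $\det(I+\nabla^2\Psi\,\nabla^2\psi)\ge1$, because a product of two positive semidefinite matrices has nonnegative eigenvalues.

The set $E$ is a countable union of measurable sets on which $T$ is Lipschitz, so the area formula applies [7, 3.1.8 and 3.2.5]. If $\pi_n$ is the density of $c$, then
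$$\Pr\{c\in T(E)\}\ge\int_E\pi_n(T(y))\,dy\ge\int\pi_n(y)\Big(1-\frac{\ell|y|}{\sigma^2}-\frac{\ell^2}{2\sigma^2}\Big)dy .$$
The result follows from $\mathbb E|c|\le\sigma\sqrt n$. □

We want to use $N(x):=\|J\varphi(x)\|_*$ in the role of $\Psi$. The next lemma provides a convex substitute.

**Lemma 3.2.** *Let $A:=2n\kappa^4/\zeta$. There is a $C^\infty$ convex function $\Psi_0$ with $|\nabla\Psi_0|\le5$ and*
$$\big|\Psi_0(x)-|x|^2-N(x)/A\big|\le\zeta^2\qquad\text{for all }x\in B.$$

*Proof.* For $y\in B$ choose $W_y$ with $\|W_y\|\le1$ and $\langle W_y,J\varphi(y)\rangle=N(y)$. The affine function
$$a_y(x):=\big\langle W_y,\ J\varphi(y)+\varphi''(y)[x-y,\cdot]\big\rangle$$
is $n$-Lipschitz, and $a_y(y)=N(y)$. Let $x\in B$ and $t:=|x-y|$. Applying (3) along the segment from $y$ to $x$ gives
$$a_y(x)\le N(x)+n\kappa^4t(1+t/\zeta)\le N(x)+n\kappa^4\zeta+At^2 .$$
Therefore the convex function $\sup_{y\in B}\{a_y(x)/A+2y^\top x-|y|^2\}$ lies, on $B$, between $|x|^2+N(x)/A$ and the same quantity plus $\zeta^2/2$. It is Lipschitz on $\mathbb R^n$ with constant $n/A+4\le5$. A sufficiently fine mollification has the stated properties. □

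**Proposition 3.3.** *There is a Borel set $\mathcal G$ of pairs $(c,b)$, of probability at least $1-\delta/2$, on which $f$ has a unique minimizer $\bar x$ over $B$ and the following hold:*

(i) *$f(x)-f(\bar x)\ge\kappa|x-\bar x|^2$ for all $x\in B$.*

(ii) *Whenever $\bar x\pm d\in B$,*
$$f(\bar x+d)+f(\bar x-d)-2f(\bar x)\ge\kappa\big(\Psi_0(\bar x+d)+\Psi_0(\bar x-d)-2\Psi_0(\bar x)\big).$$

(iii) *If $\bar z=0$ and $|\bar x|<2$, then (4) has a solution with $|\alpha|\le1-\kappa$.*

*Proof.* Fix $b$, and for $k=1,2,\dots$ let
$$\Theta_k(x):=\sqrt{|\varphi(x)+b|^2+k^{-2}}+\tfrac12|x|^2 .$$
By (2), $\Theta_k$ is convex on $B$ and $|\nabla\Theta_k|\le3$ there. Apply Lemma 3.1 with $h=f_0+|\varphi+b|$, $\Psi=\kappa(|\cdot|^2+\Psi_0+\Theta_k)$ and $\ell=12\kappa$. The set $\mathcal G_k$ of pairs $(c,b)$ for which (8) holds for some $\bar x$ is closed, and it has probability at least $1-\delta/2$. The same bound holds for $\mathcal G:=\limsup_k\mathcal G_k$.

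Let $(c,b)\in\mathcal G$. Each of the three terms of $\Psi$ makes a nonnegative contribution to the right side of (8). The first gives (i), so $\bar x$ is the unique minimizer and does not depend on $k$. The second gives (ii) on adding the inequalities at $\bar x\pm d$. If $\bar z=0$, the third gives
$$f(x)-f(\bar x)\ge\kappa\big(|\varphi(x)+b|-1/k\big)$$
for infinitely many $k$. Hence $\bar x$ also minimizes $f_0(x)-c^\top x+(1-\kappa)|\varphi(x)+b|$ on $B$. The optimality condition for this function is (iii). □

From here through Proposition 4.1 we assume that $(c,b)\in\mathcal G$ and $|\bar x|\le1$. The vector $\alpha$ is any solution of (4), with $|\alpha|\le1-\kappa$ if $\bar z=0$.

The next lemma says that $\varphi$ has no fold at $\bar x$.

**Lemma 3.4.** *If $e\in\mathbb R^n$ and $\lambda\in\mathbb R^m$ are unit vectors with $|Je|\le\kappa^2\zeta$ and $|J^\top\lambda|\le\kappa^2\zeta$, then*
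$$|\lambda^\top\varphi''(\bar x)[e,e]|\le9\kappa^2 .$$

*Proof.* Let $d:=\zeta e$ and $S:=N(\bar x+d)+N(\bar x-d)-2N(\bar x)$. By (2), the left side of Proposition 3.3(ii) is at most $2\zeta^2+2\zeta|Je|\le4\zeta^2$. By Lemma 3.2, its right side is at least $\kappa(S/A-2\zeta^2)$. Thus
$$S\le6A\zeta^2/\kappa=12n\kappa^3\zeta\le12\kappa^2\zeta.\tag{9}$$

For a lower bound, let $J_0:=(I-\lambda\lambda^\top)J(I-ee^\top)$. The difference $J-J_0$ is the sum of $\lambda\lambda^\top J$ and $(I-\lambda\lambda^\top)Jee^\top$, each of rank at most one. Hence $\|J-J_0\|_*\le2\kappa^2\zeta$.

Let $W$ be obtained from $J_0$ by replacing each nonzero singular value by 1. Then $We=0$, $W^\top\lambda=0$ and $\langle W,J\rangle=\|J_0\|_*$. Moreover $\|W\pm\lambda e^\top\|\le1$; these are the familiar subgradients of the nuclear norm at $J_0$ [21]. Put $M:=\zeta\varphi''(\bar x)[e,\cdot]$. Pairing $J+M$ with one of these subgradients and $J-M$ with the other gives
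$$\|J+M\|_*+\|J-M\|_*\ge2\|J_0\|_*+2|\lambda^\top Me| .$$
By (3), $\|J\varphi(\bar x\pm d)-(J\pm M)\|_*\le n\kappa^4\zeta\le\kappa^2\zeta$. Consequently
$$S\ge2\zeta|\lambda^\top\varphi''(\bar x)[e,e]|-6\kappa^2\zeta,$$
and (9) completes the proof. □

In the absence of folds, growth of $f$ in a direction almost annihilated by $J$ has to come from $H$. No lower bound on the singular values of $J$ is needed for this.

**Lemma 3.5.** *If $|e|=1$ and $|Je|\le2\kappa^6\zeta$, then $e^\top He\ge\kappa$.*

*Proof.* Let $q:=\varphi''(\bar x)[e,e]$. Let $P$ be the orthogonal projector onto the span of the eigenvectors of $JJ^\top$ with eigenvalues at most $(\kappa^2\zeta)^2$. Lemma 3.4 gives $|Pq|\le9\kappa^2$. The equation $Jw=(I-P)q$ has a solution with $|w|\le1/(\kappa^2\zeta)$.

Put $s:=\kappa^4\zeta$ and $d:=se-\frac12s^2w$, so that $d=s(e+O(\kappa^2))$. By Taylor's formula and (3),
$$z(d)-\bar z=sJe+\tfrac12s^2Pq+O(\kappa^2s^2)=O(\kappa^2s^2).$$
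Hence $D(z(d))=O(\kappa^2s^2)$. Now Proposition 3.3(i), (6) and (7) give $\kappa s^2\le\frac12s^2e^\top He+O(\kappa^2s^2)$. Therefore $e^\top He\ge2\kappa-O(\kappa^2)\ge\kappa$. □

## 4 Dual and primal-dual results

We now show that the multiplier $\alpha$ remains a global certificate when $b$ is allowed to move. Set
$$\varepsilon:=\kappa^{22}\zeta^2 .$$

**Proposition 4.1.** *Let $t\in[0,\varepsilon]$ if $\bar z\neq0$, and let $t=0$ if $\bar z=0$. For all $y\in\mathbb R^m$ and all $d$ with $\bar x+d\in B$,*
$$L(d)+D\big(z(d)+y+t\alpha\big)+\frac{|y|^2}{2\varepsilon}\ \ge\ \frac\kappa4|d|^2.\tag{10}$$

*Proof.* Suppose (10) fails. Then $d\ne0$. Write
$$z:=z(d)+y+t\alpha,\qquad e:=d/|d|,\qquad Q:=2D(z)/|d|^2,\qquad r:=\kappa^{10}\zeta .$$
By Proposition 3.3(i), (6) and the Lipschitz property of $D$,
$$\kappa|d|^2\le L(d)+D(z)+2|y|+2\varepsilon<\frac\kappa4|d|^2+2|y|-\frac{|y|^2}{2\varepsilon}+2\varepsilon\le\frac\kappa4|d|^2+4\varepsilon .$$
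Thus $|d|\le r$. Since $L(d)\ge-|d|^2$, the failure of (10) also gives $Q\le4$ and $|y|\le2\sqrt\varepsilon\,|d|\le r|d|$. It follows that
$$|z-\bar z-t\alpha-Jd|\le2r|d|.\tag{11}$$
By (7), it gives in addition
$$e^\top He+Q<\kappa.\tag{12}$$
As $Q\ge0$, Lemma 3.5 implies
$$|Je|>2\kappa^6\zeta.\tag{13}$$

If $\bar z=0$, then $\kappa|z|\le D(z)\le2r|d|$. So (11) yields $|Je|\le2r/\kappa+2r$, contradicting (13).

Suppose then that $\bar z\ne0$, so that $\alpha=\bar z/|\bar z|$. With $\Pi:=I-\alpha\alpha^\top$, every $z'\in\mathbb R^m$ satisfies
$$|\Pi z'|^2=D(z')\big(D(z')+2\alpha^\top z'\big).\tag{14}$$
Define
$$a:=|\alpha^\top Je|,\qquad\tau:=|\Pi Je|,\qquad R:=\max\{\kappa^{16}\zeta^2,\ |\bar z|+a|d|\},$$
and note that $r\le\kappa^2\sqrt R$. By (11), $|\Pi z|\ge(\tau-2r)|d|$ and $\alpha^\top z\le R+3r^2$. Also $D(z)\le2r^2$. Hence (14) gives
$$\tau\le2r+\sqrt{Q(R+4r^2)}\le\sqrt R\,\big(\sqrt Q+O(\kappa^2)\big).\tag{15}$$

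There is $s\in(0,r]$ with $|\bar z|+as=R$. Indeed, if $R=|\bar z|+a|d|$, take $s=|d|$. Otherwise $R=\kappa^{16}\zeta^2$, so $\tau=O(\kappa^8\zeta)$ by (15). Then (13) forces $a\ge\kappa^6\zeta$, and $s:=(R-|\bar z|)/a\le r$.

We now move a distance $s$ in the direction that leads away from the kink. Choose $e'=\pm e$ with $\alpha^\top Je'=a$, and let $z':=z(se')$. Then $\alpha^\top z'\ge R-r^2>0$ and $|\Pi z'|\le s(\tau+r)$. By (14) and (15),
$$\frac{2D(z')}{s^2}\le\frac{(\tau+r)^2}{R-r^2}\le Q+O(\kappa^2).$$
Proposition 3.3(i) at $\bar x+se'$, together with (6) and (7), now gives $2\kappa\le e^\top He+Q+O(\kappa^2)$. This contradicts (12). □

Let $\operatorname{val}(c,b):=\min_Bf_{c,b}$. With $t=0$, (10) implies
$$\operatorname{val}(c,b+y)\ge\operatorname{val}(c,b)+\alpha^\top y-\frac{|y|^2}{2\varepsilon}\qquad\text{for all }y\in\mathbb R^m.\tag{16}$$
This is the quadratic support condition of augmented Lagrangian duality [16], here with an explicit constant. It takes the place of convexity in the proof of the main result.

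**Theorem 4.2.** *Let $f$ be given by (1), under the assumptions of Section 2.1. With probability at least $1-\delta$, $f$ has a unique minimizer $\bar x$ on $B$, it satisfies $f(x)\ge f(\bar x)+\kappa|x-\bar x|^2$ on $B$, and, if $|\bar x|\le1$, one of the following holds:*

(i) *$\varphi(\bar x)+b=0$, the `pdg` structure at $\bar x$ is strongly transversal, and*
$$\nu(\bar x)\ge\omega,\qquad|\alpha|\le1-\kappa,\qquad\bar U^\top H\bar U\succeq2\kappa I .$$

(ii) *$|\varphi(\bar x)+b|\ge\omega^2$, the function $f$ is $C^2$ on the open ball of radius $\omega^2$ about $\bar x$, and $\nabla^2f(\bar x)\succeq2\kappa I$.*

*Proof.* Let $\Omega$ be the set of $(c,b)\in\mathcal G$ with $|\bar x|\le1$ and $|b|\le\sigma/\kappa$. The condition on $b$ fails with probability at most $m\kappa^2\le\kappa$. Let $\pi$ be the density of $(c,b)$. Since $\varepsilon\le\kappa^{22}$ and $\kappa\le\sigma$,
$$\pi(c,b+y)\ge\tfrac12\pi(c,b)\qquad\text{for }(c,b)\in\Omega,\ |y|\le\varepsilon.\tag{17}$$
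We bound the probabilities of two exceptional subsets of $\Omega$. The parameter sets below are Borel, because the relation "$x$ minimizes $f_{c,b}$ on $B$" is closed.

*The event $\bar z=0$, $\nu(\bar x)<\omega$.* Define the $C^1$ maps
$$\Phi_t(x,\alpha):=\big(\nabla f_0(x)+J\varphi(x)^\top\alpha,\ t\alpha-\varphi(x)\big).$$
Let $\Sigma$ consist of the pairs $(x,\alpha)$ such that $|\alpha|\le1-\kappa$, $\nu(x)<\omega$, and $\Phi_0(x,\alpha)$ is an element of $\Omega$ with minimizer $x$. By Proposition 3.3(iii), the event is $\Phi_0(\Sigma)$.

The map $\Phi_{\kappa\varepsilon}$ is injective on $\Sigma$. To see this, suppose $(x,\alpha)$ and $(x',\alpha')$ have the same image. Their parameters are then $(c,b)$ and $(c,b+y)$, where $y=\kappa\varepsilon(\alpha-\alpha')$. Adding the two corresponding instances of (16) gives
$$0\ge(\alpha-\alpha')^\top y-|y|^2/\varepsilon=(\kappa^{-1}-1)|y|^2/\varepsilon .$$
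So $y=0$ and $\alpha=\alpha'$, and $x=x'$ by uniqueness of the minimizer.

Fix a point of $\Sigma$. Taking $y=-z(d)$ in (10) and letting $d\to0$ shows that
$$\hat H:=H+J^\top J/\varepsilon\succeq\tfrac\kappa2I.$$
Let $0\le\beta_1\le\dots\le\beta_m$ be the eigenvalues of $J\hat H^{-1}J^\top$. Since $\nu(x)<\omega$, we have $\beta_1\le2\omega^2/\kappa$. A block row operation and a Schur complement give
$$\det J\Phi_t=\det\begin{pmatrix}H&J^\top\\-J&tI\end{pmatrix}=\det\begin{pmatrix}\hat H&(1-t/\varepsilon)J^\top\\-J&tI\end{pmatrix}=\det\hat H\prod_{i=1}^m\big(t+(1-t/\varepsilon)\beta_i\big).$$
Because $\omega^2=\kappa^4\varepsilon$ and $(1-\kappa)^m\ge\frac12$,
$$0\le\det J\Phi_0\le\frac{2\beta_1}{\kappa\varepsilon}\det J\Phi_{\kappa\varepsilon}\le4\kappa^2\det J\Phi_{\kappa\varepsilon}.$$
By the area formula, (17) and injectivity, the event has probability at most
$$\int_\Sigma\pi(\Phi_0)\det J\Phi_0\le8\kappa^2\int_\Sigma\pi(\Phi_{\kappa\varepsilon})\det J\Phi_{\kappa\varepsilon}\le8\kappa^2 .$$

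*The event $0<|\bar z|<\omega^2$.* Write the residual as $z=\rho\alpha$, with $\rho>0$ and $|\alpha|=1$, and define
$$\Phi(x,\alpha,\rho):=\big(\nabla f_0(x)+J\varphi(x)^\top\alpha,\ \rho\alpha-\varphi(x)\big).$$
As a function of $(x,z)$, this map has Jacobian determinant $\det(H+J^\top\Pi J/\rho)$. With respect to $dx\,d\alpha\,d\rho$, where $d\alpha$ is surface measure (counting measure if $m=1$), its volume factor is therefore the absolute value of
$$j(\rho):=\rho^{m-1}\det\big(H+J^\top\Pi J/\rho\big).$$
The matrices $H$, $J$ and $\Pi$ depend only on $(x,\alpha)$. Let $\Sigma'$ consist of the triples such that $0<\rho<\omega^2$ and $\Phi(x,\alpha,\rho)$ is an element of $\Omega$ with minimizer $x$. The event is $\Phi(\Sigma')$.

Fix a triple in $\Sigma'$ with image $(c,b)$, and let $0\le t\le\varepsilon$. Then $\Phi(x,\alpha,\rho+t)=(c,b+t\alpha)$, and (10) with $y=0$ reads
$$f_{c,b+t\alpha}(x+d)-f_{c,b+t\alpha}(x)\ge\tfrac\kappa4|d|^2.\tag{18}$$
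For $t=\varepsilon$ this gives $H+J^\top\Pi J/(\rho+\varepsilon)\succ0$. Hence $\tilde H:=H+J^\top\Pi J/\varepsilon\succ0$. Let $\tilde\beta_i\ge0$ be the eigenvalues of $\Pi J\tilde H^{-1}J^\top\Pi$ on $\alpha^\perp$. For $0<\rho'\le\varepsilon$,
$$j(\rho')=\det\tilde H\prod_{i=1}^{m-1}\big(\rho'+(1-\rho'/\varepsilon)\tilde\beta_i\big).$$
In particular, $j(\rho')\ge\frac12j(\rho)>0$ when $\rho\le\rho'\le\kappa\varepsilon$.

Let $K:=\lfloor\kappa^{-3}\rfloor$, and translate $\Sigma'$ in the variable $\rho$ by $k\omega^2$ for $k=0,\dots,K-1$. The translates are disjoint and lie in $\{\rho\le\kappa\varepsilon\}$. The map $\Phi$ is injective on their union: by (18), the image determines $x$ as the unique minimizer, and then determines the residual. By the area formula and (17),
$$1\ge\frac K4\int_{\Sigma'}\pi(\Phi)\,j\ \ge\ \frac K4\Pr\{(c,b)\in\Phi(\Sigma')\}.$$
So this event has probability at most $8\kappa^3$.

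The total excluded probability is at most $\delta/2+\kappa+8\kappa^2+8\kappa^3\le\delta$. The growth and multiplier bounds come from Proposition 3.3. The Hessian bounds follow from quadratic growth, using (5) in case (i). The smoothness assertion in (ii) holds because $\varphi$ is 1-Lipschitz. □

In case (i), $\bar x$ is the global solution of
$$\min\{f_0(x)-c^\top x:\ \varphi(x)+b=0,\ x\in B\}.$$
The theorem then bounds the constants in the linear independence and second-order sufficient conditions for this problem.

## 5 Connection with proximal points

We can now give an explicit radius in the proximal point theorem of [13] for the function (1). For $\mu>0$, a *proximal point* of $x$ is any minimizer over $B$ of $f(\cdot)+\frac\mu2|\cdot-x|^2$. We do not need $\mu$ to be large or the proximal point to be unique.

**Theorem 5.1.** *Suppose the conclusion of Theorem 4.2 holds, with $|\bar x|\le1$ and alternative (i). Then the primal track $\chi(u)$ is defined and $C^2$ for $|u|<\omega/4$. If $\mu>0$ and*
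$$|x-\bar x|\le\frac{\kappa\omega}{\mu+16},$$
*then every proximal point $p$ of $x$ satisfies $p=\chi(\bar U^\top(p-\bar x))$. Moreover, the dual track vector at $p$, that is, the subgradient of least norm, lies in $\operatorname{ri}\partial f(p)$.*

*Proof.* Let $J^\dagger:=J^\top(JJ^\top)^{-1}$, so that $\|J^\dagger\|\le1/\omega$. For $|u|<\omega/4$, consider
$$v\mapsto v-J^\dagger\big(\varphi(\bar x+\bar Uu+v)+b\big)\qquad\text{on }\{v\in\mathcal V:|v|\le\omega/4\}.$$
By (2), this map has derivative of norm at most $1/2$ and values of norm at most $\omega/16$. Its unique fixed point $v(u)$ is $C^2$ by the implicit function theorem. The points $\chi(u)=\bar x+\bar Uu+v(u)$ include all points of $\mathcal M$ at distance less than $\omega/4$ from $\bar x$.

Since $f(p)\ge f(\bar x)$, we have $|p-x|\le|\bar x-x|$. Hence $|p-\bar x|\le2|x-\bar x|\le\kappa\omega/8$. If $p\notin\mathcal M$, then
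$$\nabla f_0(p)-c+J\varphi(p)^\top\lambda=\mu(x-p)$$
for a unit vector $\lambda$. Subtracting (4) gives
$$\kappa\omega\le|J^\top(\lambda-\alpha)|\le\mu|x-p|+2|p-\bar x|\le(\mu+4)|x-\bar x|<\kappa\omega ,$$
a contradiction. So $p$ lies on the primal track.

Finally, let $\alpha_p$ minimize $|\nabla f_0(p)-c+J\varphi(p)^\top\alpha'|$ over all $\alpha'\in\mathbb R^m$. The residual at $\alpha'=\alpha$ is at most $2|p-\bar x|$, and $\nu(p)\ge\omega/2$. Thus
$$|\alpha_p-\alpha|\le4|p-\bar x|/\omega.\tag{19}$$
Hence $|\alpha_p|\le1-\kappa/2$. The corresponding vector is therefore the subgradient of least norm, and it lies in the relative interior. □

When the Hessians are Lipschitz, inverse polynomial accuracy in the global optimal value suffices to start Newton's method.

**Corollary 5.2.** *Suppose $\nabla^2f_0$ and $\varphi''$ are 1-Lipschitz on $B$, and take $\omega=\kappa^{17}$. Suppose the conclusion of Theorem 4.2 holds with $|\bar x|\le1$. Let $x^0\in B$ satisfy $f(x^0)\le f(\bar x)+\omega^{10}$.*

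- *If $|\varphi(x^0)+b|<\omega^2/2$, apply Newton's method to $\nabla f_0(x)+J\varphi(x)^\top\alpha=c$, $\varphi(x)+b=0$, starting from $x^0$ and its least squares multiplier.*
- *Otherwise, apply Newton's method to $\nabla f(x)=0$, starting from $x^0$.*

*In both cases $|x^k-\bar x|\le2^{-2^k}$ for all $k$.*

*Proof.* Quadratic growth gives $|x^0-\bar x|\le\kappa^2\omega^4$, so the test distinguishes alternatives (i) and (ii).

We use the standard local estimate for Newton's method. Suppose the inverse Jacobian at a zero has norm at most $M_1$, and the Jacobian is $M_2$-Lipschitz within distance $1/(2M_1M_2)$ of that zero. Then, from any starting point within that distance, the errors satisfy $e_{k+1}\le M_1M_2e_k^2$.

In case (i), consider the system $Hd+J^\top w=g_1$, $Jd=g_2$. Solving successively for the $\mathcal V$-component of $d$, its $\mathcal U$-component, and $w$ gives
$$|d_{\mathcal V}|\le|g_2|/\omega,\qquad2\kappa|d_{\mathcal U}|\le|g_1|+2|d_{\mathcal V}|,\qquad\omega|w|\le|g_1|+2|d| .$$
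So we can take $M_1$ to be a constant times $\kappa^{-1}\omega^{-2}$ and $M_2$ to be a constant. As in (19), the initial primal-dual error is $O(\kappa^2\omega^3)$.

In case (ii), take $M_1=1/(2\kappa)$. A constant times $\omega^{-4}$ serves as $M_2$ within distance $\omega^2/2$ of $\bar x$.

In each case $M_1M_2\ge1$ and $M_1M_2e_0\le1/2$, which gives the claim. □

## 6 Two limiting examples

In both examples, dividing the function by an absolute constant makes (2) hold. The stated conditions on $(c,b)$ hold with probability tending to one when $\sigma=n^{-3}$.

**Example 6.1** (other local minimizers). Let $n=m=2k+1$, with $k$ large and variables $(x,x',y)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$. Put $a:=1/(2k)$ and $\theta(x):=\sum_i(2/3)^ix_i$. Take $f_0:=y\,\theta(x')$, and let the components of $\varphi+b$ be
$$x_i^2-a^2+b_i,\qquad x_i'^{\,2}-a^2+b_i',\qquad y^2-\theta(x)+b_0 .$$
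These data are quadratic. *Whenever $|c|,|b|\le a^2/10$, there is a strict local minimizer in $\mathcal M$, inside the unit ball, at which $\nu=O((2/3)^{k/2})$.*

The first $2k$ equations fix $x$ and $x'$ up to signs. Thus $\theta(x)=\sum_i\pm w_i$, where $w_i=(2/3)^i\sqrt{a^2-b_i}$. Since $w_i\le2w_{i+1}$, a greedy choice of signs approximates any number in $[-2w_1,2w_1]$ to within $w_k$. The same applies to $x'$. We can therefore arrange that
$$\theta(x)-b_0\in[w_k,3w_k],\qquad|\theta(x')-c_y|\le2w_k .$$
Set $y:=\sqrt{\theta(x)-b_0}$. At this point $J$ is triangular and invertible. Stationarity in $y$ gives $|\alpha_0|\le\sqrt{w_k}$, and the other stationarity equations give $|\alpha|=O((|c|+\sqrt{w_k})/a)<1$. So $f$ grows linearly in every direction from the point. The column of $J$ corresponding to $y$ has norm $2y$, whence $\nu\le2\sqrt{3w_k}$. □

**Example 6.2** (dependence on $\zeta$). Let $m=1$, $\eta:=1/(5n)$ and $r_i:=2^{-i-2}\eta$. Let $\theta:\mathbb R\to\mathbb R$ be $C^\infty$, with $\theta(t+1)=\theta(t)+1$, $\theta=0$ on $[-\frac14,\frac14]$, and $\theta'>0$ on $(\frac14,\frac34)$. Define
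$$f_0(x):=\sum_{i=1}^n\Big(\frac\eta2x_i^2+8r_i^2\sin^2\frac{\pi x_i}{r_i}\Big),\qquad\varphi(x):=\sum_{i=1}^nr_i^2\,\theta(x_i/r_i).$$
*Whenever $|c|,|b|\le r_1^2=(40n)^{-2}$, every global minimizer $\bar x$ over $\mathbb R^n$ satisfies*
$$|\bar x|<1,\qquad\nabla\varphi(\bar x)=0,\qquad|\bar z|<r_n^2 .$$

To prove this, let $a_i:=(c_i-\eta\bar x_i)/r_i$. Moving $\bar x_i$ by $kr_i$, with $k$ an integer, changes $\varphi$ by $kr_i^2$ and changes $f_0(x)-c^\top x$ by $r_i^2(-ka_i+\eta k^2/2)$. The choices $k=\pm1$ give $|a_i|\le1+\eta/2$, and hence $|\bar x|<1$.

Suppose $\bar x_i/r_i$ is farther than $1/4$ from the integers. Rounding it lowers the sine term by at least $4r_i^2$ and raises the remaining terms by at most $2r_i^2$. This is impossible, so $\nabla\varphi(\bar x)=0$.

Suppose $\bar z\ge r_n^2$. Moving $\bar x_n$ by $-r_n$ shows that $a_n\ge1-\eta/2$. Moving $\bar x_{i-1}$ by $-r_{i-1}$ and $\bar x_i$ by $4r_i$ leaves $\varphi$ unchanged, and shows that $a_{i-1}\ge a_i-5\eta/2$. Hence all $a_i\ge1/2$. Since $|\theta(t)-t|\le1$,
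$$\bar z\le b+\sum_i\Big(\frac{r_ic_i}\eta-r_i^2\Big(\frac{a_i}\eta-1\Big)\Big)\le|b|+\frac{|c|}4-\frac32r_1^2<0,$$
a contradiction. The case $\bar z\le-r_n^2$ is symmetric.

Thus either strong transversality fails at $\bar x$, or $f$ has a kink within distance $r_n<2^{-n}$ of $\bar x$ along the last coordinate. Here (3) holds with $\zeta$ a constant times $\kappa^4r_n$, so $|\bar z|=O(\kappa^{-8}\zeta^2)$. The factor $\zeta^2$ in Theorem 4.2(ii) is therefore sharp up to powers of $\kappa$. In particular, the bounds (2) alone give no polynomial margin. □

## 7 Concluding remarks

For Euclidean penalty functions with Lipschitz Hessians, the primal and dual tracks at an interior global minimizer are typically visible at polynomial precision. This holds even though other local minimizers of the same function may be exponentially ill conditioned. We have not tried to optimize the exponents. We also make no claim about the cost of finding the starting point in Corollary 5.2, which is a global optimization problem.

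The theorem does not cover maxima of many functions or maximum eigenvalue functions. Lemmas 3.1, 3.2, 3.4 and 3.5 use nothing specific to the Euclidean norm. Proposition 4.1, however, uses the fact that this norm has a single kink, so that one of the directions $\pm e$ always leads away from it. With many nearly active pieces, both directions can be blocked. Whether polynomial margins hold at the global minimizers of those `pdg`-structured functions is left open.
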